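# Sharp worst-case rates of convergence for stable-driven controlled SDEs arising in overloaded multiclass many-server queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how slowly a scheduling control can make the limiting SDE of a multiclass many-server queue converge to equilibrium. The equation has $m\ge2$ classes with positive abandonment rates and is driven by independent symmetric $\alpha$-stable processes, $1<\alpha<2$. Controls are stationary Markov with a locally Lipschitz drift. We let the safety staffing $\beta$ tend to $-\infty$ with the other parameters fixed. For arbitrary service and abandonment rates, the exponential rate of convergence in total variation is at least $c|\beta|^{-2\alpha}$ under every control. When the classes share a service rate $\mu$ and an abandonment rate $\gamma<\mu$, the worst rate has exact order $|\beta|^{-\alpha}$ for $m=2$, $|\beta|^{-2\alpha}\log|\beta|$ for $m=3$, and $|\beta|^{-2\alpha}$ for $m\ge4$. For the same drift with isotropic noise, the order is $|\beta|^{-\alpha}$ for all $m\ge2$. For independent components and $m\ge 3$, the slowest controls are built from error-correcting codes.

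## 1 Introduction

Arapostathis, Pang and Sandrić [3] studied the ergodicity, under constant controls, of the Lévy-driven SDEs that approximate multiclass many-server queues. Arapostathis, Hmedi, Pang and Sandrić [2], building on the Brownian case [1], treated all stationary Markov controls with a locally Lipschitz drift. When every abandonment rate is positive, Theorem 3 of [2] gives a Foster–Lyapunov inequality common to all controls, and exponential ergodicity for every value of the safety staffing $\beta$.

The decay constant in that inequality can be chosen independently of $\beta$. One might therefore hope for a rate of convergence that is uniform in the load as well as in the control. We show that there is no such rate, and we measure the loss.

Let $\lambda_*(\beta)$ be the infimum over controls of the exponential rate of convergence in total variation. Suppose the noise has independent $\alpha$-stable components, and let $\mu_1\le\mu_2$ be the two smallest service rates. We prove that, as $\beta\to-\infty$,
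$$\lambda_*(\beta)\ \ge\ c|\beta|^{-\alpha(1+\mu_1/\mu_2)}\ \ge\ c|\beta|^{-2\alpha}.$$
Our main result concerns classes with a common service rate and a common, smaller, abandonment rate. In that case
$$\lambda_*(\beta)\ \asymp\ \begin{cases}|\beta|^{-\alpha},& m=2,\\ |\beta|^{-2\alpha}\log|\beta|,& m=3,\\ |\beta|^{-2\alpha},& m\ge4.\end{cases}$$
Thus the exponent $2\alpha$ is attained as soon as there are four classes, and more classes cannot make it worse. Isotropic noise, which is interchangeable with anisotropic noise for the purposes of [2], gives the order $|\beta|^{-\alpha}$ in every dimension $m\ge2$.

The mechanism is as follows. A scheduler can store one bit in its choice of which classes to keep waiting. A large jump corrupts a single coordinate, so with three or more classes the scheduler can read the bit from the others and restore it. It cannot act, however, while servers are idle. A negative jump of size $\beta^2$, which has rate of order $|\beta|^{-2\alpha}$, causes an idle period long enough for the stored signal to sink into the noise. With three classes, a smaller negative jump followed by a second jump in another coordinate is equally effective. Each dyadic size of the first jump contributes equally, which produces the logarithm.

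Earlier lower bounds on the distance to equilibrium for these equations [2, 3], and the general criteria of Brešar and Mijatović [4], are based on the tails of the invariant measure. The obstruction here is metastability. For a fixed drift and small heavy-tailed noise, Imkeller and Pavlyukevich [8] and Högele and Pavlyukevich [7] describe transitions caused by one jump, and Wang and Rhee [10] treat exits that need several truncated jumps. The one-jump time scale and the splitting into small and large jumps come from this literature. What is new here is the optimization over drifts, with matching bounds. We also use the proof of Harris' theorem in [6], the splitting idea of Dubins and Freedman [5] for monotone processes, and the classical ideas of majority and erasure decoding.

### 1.1 Organization of the paper

Section 2 describes the model. Section 3 proves rates of convergence valid under all controls. Section 4 constructs the controls that attain them.

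### 1.2 Notation

We write $\mathbf 1$ for the vector of ones, $e_i$ for the coordinate vectors, $|x|=\max_i|x_i|$ and $\|x\|_1=\sum_i|x_i|$. Positive and negative parts are denoted by $x^\pm$. For a signed measure, $\|\nu\|_W=\int W\,d|\nu|$, and $\|\nu\|_{\rm TV}$ is the case $W\equiv1$.

The positive constants $c,C$ may change from line to line. They never depend on $\beta$ or on the control. The parameter $\varepsilon=1/|\beta|$ is always taken sufficiently small, and $o(1)$ refers to $\varepsilon\to0$.

## 2 The model

Following [2], we consider
$$dX(t)=b(X(t),U(t))\,dt+dL(t),$$
$$b(x,u)=-\tfrac{\beta}{m}M\mathbf 1-M\bigl(x-\langle\mathbf 1,x\rangle^+u\bigr)-\langle\mathbf 1,x\rangle^+\Gamma u,$$
where $U$ takes values in $\Delta=\{u\ge0:\langle\mathbf 1,u\rangle=1\}$. The following hypotheses are in force throughout.

**(A1)** $m\ge2$ and $\beta<0$. The matrices are $M=\operatorname{diag}(\mu_i)$ with $0<\mu_1\le\dots\le\mu_m$, and $\Gamma=\operatorname{diag}(\gamma_i)$ with all $\gamma_i>0$.

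**(A2)** $L$ is symmetric $\alpha$-stable with $\alpha\in(1,2)$. It is either *anisotropic*, with independent components having Lévy measures $\xi_i|z|^{-1-\alpha}dz$, $\xi_i>0$, or *isotropic*, that is, rotationally invariant.

Let $\widetilde{\mathfrak U}_{\rm sm}$ be the class of controls $U(t)=v(X(t))$ for which $b(x,v(x))$ is locally Lipschitz. Under such a control the equation has a unique solution for each noise path. The solution is a strong Markov process with a unique invariant probability measure $\pi_v$ [2]. We set
$$\lambda_*(\beta)=\inf_{v\in\widetilde{\mathfrak U}_{\rm sm}}\ \inf_{x\in\mathbb R^m}\ \liminf_{t\to\infty}\ -\frac1t\log\|P^v_t(x,\cdot)-\pi_v\|_{\rm TV}.$$

In the proofs we use the variables $Y=\varepsilon X-\mathbf 1/m$ and $S=s(Y)$, where $s(y)=1+\langle\mathbf 1,y\rangle$. Then
$$dY=\bigl(-MY+S^+(M-\Gamma)U\bigr)dt+\varepsilon\,dL.\tag{1}$$
We write $P_t$ for the transition kernel of $Y$ and regard controls as functions of $y$. Put
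$$N(\tau,t)=\int_{(\tau,t]}\mathrm e^{-M(t-r)}dL(r),\qquad N(t)=N(0,t).$$
Then $\sup_t\mathbb E|N(t)|<\infty$, and $|N(t)|\le2\sup_{r\le t}|L(r)|$ by integration by parts.

The sharp results need one more hypothesis.

**(H)** $M=\mu I$ and $\Gamma=\gamma I$, with $0<\gamma<\mu$.

Under (H) we rescale time so that $\mu=1$, and distinguish three cases.

| Case | Noise and dimension | Rate $\Lambda$ |
|---|---|---|
| I | isotropic, or $m=2$ | $\varepsilon^{\alpha}$ |
| II | anisotropic, $m=3$ | $\varepsilon^{2\alpha}\log(1/\varepsilon)$ |
| III | anisotropic, $m\ge4$ | $\varepsilon^{2\alpha}$ |

Under (H), equation (1) reads
$$Y(t)=\mathrm e^{-(t-\tau)}Y(\tau)+\varepsilon N(\tau,t)+(1-\gamma)\int_\tau^t\mathrm e^{-(t-r)}S^+(r)U(r)\,dr.\tag{2}$$
Moreover $dS=g(S)\,dt+\varepsilon\langle\mathbf 1,dL\rangle$ with $g(s)=1-s+(1-\gamma)s^+$, so $S$ does not depend on the control. The function $g$ has slopes $-1$ and $-\gamma$ and vanishes at $s^*=1/\gamma$. We write $\varrho=s^*-1=(1-\gamma)s^*$.

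Let $\bar S$ solve $\bar S'=g(\bar S)$ with $\bar S(\tau)=S(\tau)$. Then
$$\begin{gathered}\mathrm e^{-(t-\tau)}|S(\tau)-s^*|\le|\bar S(t)-s^*|\le\mathrm e^{-\gamma(t-\tau)}|S(\tau)-s^*|,\\ |S(t)-\bar S(t)|\le C\sup_{\tau\le r\le t}|\varepsilon N(\tau,r)|.\end{gathered}\tag{3}$$
The second line holds because $S-\langle\mathbf 1,\varepsilon N(\tau,\cdot)\rangle$ solves the equation of $\bar S$ with a forcing term bounded by $m|\varepsilon N(\tau,\cdot)|$.

## 3 Uniform rates of convergence

We start with a pathwise form of the drift inequality of [1, 2].

**Lemma 1.** *There are constants $C_0\ge1$ and $c_0>0$ such that, under any control,*
$$\mathbb E_y|Y(t)|\le C_0(1+\mathrm e^{-c_0t}|y|),\qquad |Y(t)|\le C_0\Bigl(1+|y|+\sup_{r\le t}|\varepsilon L(r)|\Bigr).$$

*Proof.* Choose $\delta_0>0$ so small that
$$\vartheta=\max_i\max\{0,\ 1-\gamma_i/\mu_i,\ \delta_0(\gamma_i/\mu_i-1)\}<1,$$
and let $\Phi(z)=\sum_i(z_i^++\delta_0z_i^-)/\mu_i$. The process $Z=Y-\varepsilon N$ is absolutely continuous, and $S^+\le1+\|Z^+\|_1+m|\varepsilon N|$. Hence, for almost every $t$,
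$$\frac{d}{dt}\Phi(Z)\le-\|Z^+\|_1-\delta_0\|Z^-\|_1+\vartheta S^+\le-c\,\Phi(Z)+1+m|\varepsilon N|.$$
Both bounds follow by integration. ∎

Set $K_0=8C_0$. The next lemma is the argument of [6], with the dependence on the overlap made explicit.

**Lemma 2.** *Let $C_0\mathrm e^{-c_0T}\le\frac14$ and $p\in(0,1]$. If $\|P_T(y,\cdot)-P_T(y',\cdot)\|_{\rm TV}\le2(1-p)$ whenever $|y|,|y'|\le K_0$, then the invariant law $\pi$ of $Y$ satisfies*
$$\|P_t(y,\cdot)-\pi\|_{\rm TV}\le C(1+|y|)\,\mathrm e^{-pt/(3T)}\qquad\text{for all }y,t.$$

*Proof.* Put $\Sigma=|y|+|y'|$ and $a=p/(4C_0)$. Let $d(y,y')=1+a\Sigma$ for $y\ne y'$, and $d(y,y)=0$. Couple the two laws at time $T$ maximally. If $\Sigma\le K_0$, the expected value of $d$ is at most
$$1-p+a(2C_0+\Sigma/4)\le(1-p/2)\,d(y,y').$$
Otherwise $a\Sigma>2p$, and it is at most $1+a\Sigma/2\le(1-p/3)\,d(y,y')$. Iterate, and integrate over $y'$ using $\int|y'|\,d\pi\le C_0$, which follows from Lemma 1. Intermediate times are covered because the distance to $\pi$ is nonincreasing. ∎

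We obtain overlaps by inserting jumps. Let $\nu'$ be a finite measure dominated by the space-time jump intensity of $\varepsilon L$. Mark jumps by independent thinning, so that the marked ones have intensity $\nu'$. For $F\ge0$, the Mecke formula [9, Chapter 4] gives
$$\mathbb E[F(\varepsilon L);\ \text{exactly one marked jump}]=\int\mathbb E\bigl[F(\varepsilon L+z\mathbb I_{[\tau,\infty)});\ \text{no marked jump}\bigr]\,\nu'(d\tau,dz).\tag{4}$$
The formula may be applied simultaneously on two disjoint time intervals.

In this section a jump of $\varepsilon L$ is called *large* if its norm is at least $1$. Fix a small $\eta\in(0,\frac14]$ and let
$$\mathcal G=\Bigl\{\sup_{t\le T}|\varepsilon L(t)|\le\eta\Bigr\}.$$
By scaling, $\mathbb P(\mathcal G)\to1$ if $T=1/\varepsilon$, and $\mathbb P(\mathcal G)$ is a positive constant if $T=\varepsilon^{-\alpha}$. On $\mathcal G$ there is no large jump in $[0,T]$. If also $|y|\le K_0$, then Lemma 1 gives $\sup_{t\le T}|Y(t)|\le C_1$ for a constant $C_1$.

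**Theorem 1.** *Assume (A1)–(A2). Let $\lambda=|\beta|^{-\alpha(1+\mu_1/\mu_2)}$ for anisotropic noise, and $\lambda=|\beta|^{-\alpha}$ for isotropic noise. For all sufficiently large $|\beta|$,*
$$\|P^v_t(x,\cdot)-\pi_v\|_{\rm TV}\le C\bigl(1+|x|/|\beta|\bigr)\,\mathrm e^{-c\lambda t}\qquad\forall\,v\in\widetilde{\mathfrak U}_{\rm sm},\ x\in\mathbb R^m,\ t\ge0.\tag{5}$$

*Proof.* Take $T=1/\varepsilon$ and $|y|\le K_0$.

For isotropic noise, insert on $\mathcal G$ a large jump landing in a fixed unit cube $B$ at distance at least $C_1+1$ from the origin. By (4) and the strong Markov property at the first large jump,
$$P_T(y,\cdot)\ge c\,\varepsilon^\alpha\int_0^T\!\!\int_BP_{T-\tau}(w,\cdot)\,dw\,d\tau .$$
Lemma 2 applies with $p=cT\varepsilon^\alpha$.

For anisotropic noise, put
$$t_*=\mu_2^{-1}\log(1/\varepsilon),\qquad A=(2+mC_1)\,\mathrm e^{\mu_1t_*}.$$
Insert a jump in the first coordinate at a time $\tau\le T/2$, taking that coordinate to $w\in[-2A,-A]$. The pair $(\tau,w)$ has density at least $c\varepsilon^\alpha A^{-1-\alpha}$. The other coordinates of the new state $y'$ are bounded by $C_1$.

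With probability $1-o(1)$ we have $m|\varepsilon N|\le1$ on $[0,t_*]$. On this event the path $\mathrm e^{-Mt}y'+\varepsilon N(t)$ stays in $\{s\le0\}$ up to time $t_*$, so it solves (1) under every control. Also
$$|\mathrm e^{-Mt_*}y'-\mathrm e^{-\mu_1t_*}we_1|\le C_1\varepsilon,$$
and the density of $N(t_*)$ is bounded below on compact sets, uniformly in $t_*\ge1$. Hence $P_{t_*}(y',\cdot)\ge c\,\Upsilon_w$ up to an error of mass $o(1)$, where $\Upsilon_w$ is the uniform law on the cube with center $\mathrm e^{-\mu_1t_*}we_1$ and side $\varepsilon$.

Therefore, up to an error of relative mass $o(1)$, the law $P_T(y,\cdot)$ dominates
$$c\,\varepsilon^\alpha A^{-1-\alpha}\int_0^{T/2}\!\!\int_{-2A}^{-A}\Upsilon_wP_{T-\tau-t_*}\,dw\,d\tau .$$
This measure does not depend on $y$ and has mass $cT\lambda$. Apply Lemma 2. ∎

With two or three classes one can do better, because the *time* of a jump can randomize a coordinate that never jumps. For the rest of this section assume (H), anisotropic noise and $m\in\{2,3\}$. Take $T=\varepsilon^{-\alpha}$ if $m=2$, and $T=1/\varepsilon$ if $m=3$.

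Put $\kappa=\varrho/32$. Choose $\eta\le\kappa/2$ so small that the second line of (3), with $\tau=0$, is at most $\varrho/4$ on $\mathcal G$. Define
$$p_l(y,t_0)=\mathbb P_y\bigl(\mathcal G\cap\{Y_l(t_0)=\max_iY_i(t_0)\}\bigr).$$

**Lemma 3.** *For each $K$ there are constants $H\ge2$, $K_1\ge2$ and $c>0$ with the following property. Let $\Upsilon_{j,n}$ be the uniform law on the box*
$$\{w:\ w_j\in[-2K_1,-K_1],\ \ w_i\in[2\kappa\mathrm e^{-n},3\kappa\mathrm e^{-n}]\text{ for }i\ne j\}.$$
*Let $E(t_0,n)$ be the event that the first large jump occurs in $(t_0-H,t_0]$ and has norm in $[K_1\mathrm e^n/2,\ 3K_1\mathrm e^{n+H}]$. Then for $|y|\le K$, $t_0\in[T/4,T/2]$ and $j\ne l$:*

*(a) If $m=2$, then $\mathbb P_y(Y(t_0)\in\cdot\,;E(t_0,0))\ge c\,\varepsilon^\alpha p_l(y,t_0)\,\Upsilon_{j,0}$.*

*(b) If $m=3$, $p_l(y,t_0)\ge\frac14$ and $1\le n\le\frac12\log(1/\varepsilon)$, then $\mathbb P_y(Y(t_0+n)\in\cdot\,;E(t_0,n))\ge c\,\varepsilon^{2\alpha}\,\Upsilon_{j,n}$.*

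*Proof.* Let $t=t_0+n$, with $n=0$ in (a). Write $Y(r)=\varepsilon N(r)+\mathrm e^{-r}J(r)$. By (2) and Lemma 1, on $\mathcal G$ we have
$$|J(r)|\le C\mathrm e^r,\qquad 0\le J_i'(r)\le C\mathrm e^r\qquad(r\le T).$$
Choose $H$ with $C\mathrm e^{-H}\le\kappa$.

Fix a noise path in the event defining $p_l$ for which $|\varepsilon N(t)|\le\kappa\mathrm e^{-n}$. This restriction is automatic in (a), and removes probability $o(1)$ in (b). By (3), $\langle\mathbf 1,Y(t_0)\rangle\ge\varrho/2$. Thus $Y_l(t_0)\ge\varrho/6$ and $J_l(t_0)\ge4\kappa\mathrm e^{t_0}$.

Insert a large jump $ze_j$ at $\tau\in(t_0-H,t_0]$. In (b), also insert a jump $z'e_k$ in the remaining coordinate $k$ at a time $\tau'\in(t-1,t]$. In (a) set $z'=0$. If $S\le0$ on $[\tau,t]$, the new state at time $t$ is
$$w=\varepsilon N(t)+\mathrm e^{-t}J(\tau)+z\mathrm e^{-(t-\tau)}e_j+z'\mathrm e^{-(t-\tau')}e_k,\tag{6}$$
where $N$ and $J$ refer to the original path.

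The first two terms of (6) are $O(\mathrm e^{-n})$. So if the vector (6) lies in the box, then $|z'|\le C_2\mathrm e^{-n}$, with $C_2$ independent of $K_1$. For $K_1$ large we also have $z\mathrm e^{-(t-\tau)}\in[-3K_1,-K_1/2]$. Along the uncontrolled path on $[\tau,t]$, the term containing $z$ is then at most $-K_1/2$, and all other terms are bounded independently of $K_1$. Hence $S\le0$ does hold on $[\tau,t]$ if $K_1$ is large, and $E(t_0,n)$ occurs.

In (4) we mark all large jumps in $[0,t_0]$. In (b) we also mark jumps in coordinate $k$, with the constant density $\xi_k\varepsilon^\alpha(C_2\mathrm e^{-n})^{-1-\alpha}$ on $(t-1,t]\times\{|z'|\le C_2\mathrm e^{-n}\}$. This measure has mass $O(\varepsilon^{\alpha/2})$, so requiring that the original path has no such jump removes probability $o(1)$.

We now change variables one coordinate at a time.

- The coordinate $w_l$ depends only on $\tau$, with Lipschitz constant $C\mathrm e^{-n}$. It is at most $2\kappa\mathrm e^{-n}$ at $\tau=t_0-H$ and at least $3\kappa\mathrm e^{-n}$ at $\tau=t_0$. So the image of $d\tau$ dominates $c\,\mathrm e^ndw_l$ on the required interval.
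- Given $\tau$, the coordinate $w_j$ is affine in $z$, and has density at least $c\varepsilon^\alpha\mathrm e^{-n\alpha}$.
- In (b), given $\tau$ and $\tau'$, the coordinate $w_k$ is affine in $z'$, and has density at least $c\varepsilon^\alpha\mathrm e^{n(1+\alpha)}$.

The box has volume $c\,\mathrm e^{-(m-1)n}$. Multiplying these factors and integrating over the noise paths proves both claims. ∎

**Theorem 2.** *Under (A1), (A2) and (H), the bound (5) holds with $\lambda=\Lambda$ for all sufficiently large $|\beta|$.*

*Proof.* By Theorem 1, only anisotropic noise with $m\in\{2,3\}$ remains. Below, $t_0$ ranges over the multiples of $H$ in $[T/4,T/2]$.

Let $m=3$ and $|y|,|y'|\le K_0$. Let $n$ range over the positive multiples of $2H$ up to $\frac12\log(1/\varepsilon)$. The events $E(t_0,n)$ are then disjoint. For each $t_0$ there are indices $l,l'$ with $p_l(y,t_0)\ge\frac14$ and $p_{l'}(y',t_0)\ge\frac14$. Choose $j(t_0)\notin\{l,l'\}$. By Lemma 3(b), both $P_T(y,\cdot)$ and $P_T(y',\cdot)$ dominate
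$$c\,\varepsilon^{2\alpha}\sum_{t_0,n}\Upsilon_{j(t_0),n}P_{T-t_0-n}.$$
This measure has mass at least $cT\Lambda$, and Lemma 2 applies.

For $m=2$ there may be no common choice of $j$, so we use monotonicity. Let $\hat y(s)=\frac{s-1}{2}\mathbf 1$. Suppose $s(y')=s$ and $y'_l\ge y'_{3-l}$. Driven by the same noise, the solutions from $y'$ and $\hat y(s)$ have the same $S$. The difference between their values of $Y_l-Y_{3-l}$ is continuous, and the solutions merge if it vanishes. Hence $p_l(y',t_0)\ge p_l(\hat y(s),t_0)$. If $|y'|\le K$, Lemma 3(a) gives
$$P_T(y',\cdot)\ \ge\ \Theta_l^s:=c\,\varepsilon^\alpha\sum_{t_0}p_l(\hat y(s),t_0)\,\Upsilon_{3-l,0}P_{T-t_0}.$$
Since $p_1+p_2\ge\mathbb P(\mathcal G)$, the mass of $\Theta_1^s+\Theta_2^s$ is bounded below.

Now start from $|y|\le K_0$, and let $K_2=2C_1+2$. For each $l\in\{1,2\}$, insert on $\mathcal G$ a jump in coordinate $l$ that takes $S$ to $s\in[K_2,K_2+1]$. This jump is large, the new state is bounded by a constant $K$, and its $l$th coordinate is the larger one. Therefore
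$$P_{2T}(y,\cdot)\ge c\,\varepsilon^\alpha\int_0^T\!\!\int_{K_2}^{K_2+1}(\Theta_1^s+\Theta_2^s)P_{T-\tau}\,ds\,d\tau .$$
The right side does not depend on $y$, and its mass is bounded below. Lemma 2 completes the proof. ∎

## 4 Controls that attain the slowest rate

Hypothesis (H) is in force in this section. For $k\in\{1,2\}$ write $\bar k=3-k$. We define two controls $v^1,v^2$, which store the two values of a bit, and two sets $G^1,G^2$, which decode it. Set
$$\theta=2^{-12}(1-\gamma),\qquad\delta=\theta/(4\varrho),\qquad F_j=\{y:\ y_j\le-2\theta,\ \ y_i\ge-\theta\text{ for }i\ne j\}.$$
The sets $F_j$ are closed and disjoint. On $F_j$, the decoder regards coordinate $j$ as erased.

**Definition 1.** In *Case I*, let $v^k\equiv a^k=e_k$ and $G^k=\{y_k-y_{\bar k}\ge\varepsilon\}$.

In *Case II*, let $I_1=\{1,3\}$, $I_2=\{2\}$, $a^1=(\frac12,0,\frac12)$ and $a^2=(0,1-\delta,\delta)$. Put
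$$v^1\equiv a^1,\qquad v^2(y)=(0,1-\delta',\delta')\quad\text{with}\quad\delta'=\frac{2s^*\delta}{s(y)\vee2s^*}.$$
The vectors $a^1,a^2$ remain linearly independent when any one coordinate is deleted. So there are vectors $w^j$ with $w^j_j=0$, $\langle w^j,a^1\rangle=1$ and $\langle w^j,a^2\rangle=-1$.

- The *majority test* for $k$ holds if at least two of the three inequalities $y_i\ge2\theta$ ($i\in I_k$), $y_i\le\theta$ ($i\in I_{\bar k}$) are true.
- The *erasure test* for $k$ on $F_j$ is $(-1)^{k-1}\langle w^j,y\rangle\ge\varepsilon$.

In *Case III*, let $I_1=\{1,3\}$, $I_2=\{2,4\}$ and $a^k=\frac12\sum_{i\in I_k}e_i$. Let $v^k$ be a locally Lipschitz map into $\{u\in\Delta:u_i=0\text{ for }i\notin I_k\}$ such that
$$v^k=a^k\ \text{ on }\{s\ge\tfrac12\}\cup\{y_i\ge-\theta\ \ \forall i\in I_k\},\qquad v^k=e_j\ \text{ on }F_j\cap\{s\le\tfrac25\}\ \ (j\in I_k).$$
Such a map exists because these three closed sets are disjoint.

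- The *majority test* for $k$ is $\#\{i\in I_k:|y_i|\ge2\theta\}>\#\{i\in I_{\bar k}:|y_i|>\theta\}$.
- The *erasure test* for $k$ on $F_j$ is $W^k_j(y)\ge2W^{\bar k}_j(y)$, where
$$W^k_j(y)=\begin{cases}(1\vee|y_i|/\varepsilon)^{3/2},&\text{if }I_k=\{i,j\},\\ \prod_{i\in I_k}(1\vee|y_i|/\varepsilon),&\text{if }j\notin I_k.\end{cases}$$

In Cases II and III, $G^k$ is the set of $y$ satisfying all of the following, with $s=s(y)$.

- **(G1)** If $|s-s^*|<2\theta$, then $y_k-y_{\bar k}\ge\varepsilon$.
- **(G2)** If $s>\frac14$ and $|s-s^*|>\theta$, then the majority test for $k$ holds.
- **(G3)** If $s<\frac13$, then $y$ lies in some $F_j$ and the erasure test for $k$ holds there.

The three premises define an open cover of $\mathbb R^m$. Each conclusion defines a closed set and cannot hold for both values of $k$. Thus $G^1$ and $G^2$ are closed and disjoint in all cases, and
$$v=\frac{\operatorname{dist}(\cdot,G^2)\,v^1+\operatorname{dist}(\cdot,G^1)\,v^2}{\operatorname{dist}(\cdot,G^1)+\operatorname{dist}(\cdot,G^2)}\tag{7}$$
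belongs to $\widetilde{\mathfrak U}_{\rm sm}$. By pathwise uniqueness, the solutions under $v$ and $v^k$ agree for as long as the latter stays in $G^k$.

Let $y^k=\varrho a^k$ and $Q^k=\{|y-y^k|\le\eta_1\}$. We first describe, deterministically, the recovery from a single jump.

**Lemma 4.** *For every sufficiently small $\eta_1>0$ there are $\eta_2\in(0,\eta_1)$ and $K_3$ such that the following holds under $v^k$. Suppose $Y(\tau)=y+ze_j$ with $y\in Q^k$, and $|\varepsilon N(\tau,r)|\le\eta_2$ for $r\in[\tau,t]$.*

*(a) If $t-\tau\ge\ell(z):=K_3(1+\log^+|z|)$, then $Y(t)\in Q^k$.*

*(b) If $z=0$, then $|S(t)-s^*|\le\theta$, $U(t)=a^k$ and $Y(t)\in G^k$.*

*(c) In Cases II and III, $Y(t)$ satisfies (G1) and (G2).*

*(d) In Cases II and III, if $S(t)<\frac13$, then $Y(t)\in F_j$, $z\le-\frac12$ and $t-\tau\le\log(2|z|)$. Moreover $U$ is then constant on $[\tau,t]$. It equals $e_j$ if we are in Case III with $j\in I_k$, and $a^k$ otherwise.*

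*Proof.* Take $\tau=0$. By (2),
$$|Y(t)-R(t)-z\mathrm e^{-t}e_j|\le\mathrm e^{-t}\eta_1+\eta_2\le2\eta_1,\tag{8}$$
where
$$R(t)=\mathrm e^{-t}y^k+(1-\gamma)\int_0^t\mathrm e^{-(t-r)}S^+(r)U(r)\,dr\ \ge0.$$
In particular $Y_i\ge-2\eta_1\ge-\theta$ for $i\ne j$ at all times up to $t$.

(a) By (3), after time $\gamma^{-1}\log((1+|z|)/\eta_2)$ we have $|S-s^*|\le C\eta_2$, and hence $U=a^k$. At that time $|R|\le C(1+|z|)$. After a further time $\log((1+|z|)/\eta_2)$, (8) gives $|Y-y^k|\le C\eta_2$. Choose $\eta_2$ with $C\eta_2\le\eta_1$.

(b) Here (3) gives $|S-s^*|\le C\eta_1$ throughout. So $U=a^k$ and $|Y-y^k|\le C\eta_1$. Since $y^k_k-y^k_{\bar k}\ge\varrho/2$, the claim follows.

(c) Suppose $S(t)>\frac14$. Since $g\le1$ on $[0,\infty)$, (3) gives $S(r)\ge S(t)-\frac18$ on the interval $[(t-\frac1{16})^+,t]$. If $U_i\ge\frac12$ on this interval and $i\in I_k$, then
$$R_i(t)\ge(1-\gamma)/512=8\theta.\tag{9}$$
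To see this, use the first term of $R$ when $t\le\frac1{16}$ and the integral otherwise. The condition on $U$ always holds in Case II. In Case III it holds if $j\notin I_k$ or $S(t)>\frac34$.

If $|S(t)-s^*|<2\theta$, then $S(t)>\frac34$, and the lower bound in (3) gives $|z|\mathrm e^{-t}\le3\theta$. Since $R_{\bar k}=0$, (8) and (9) yield $Y_k-Y_{\bar k}\ge5\theta-4\eta_1\ge\varepsilon$. This is (G1).

We turn to (G2). In Case II, the definition of $v^k$ gives $R_i\le2\varrho\delta=\theta/2$ for $i\in I_{\bar k}$. Together with (8) and (9), this shows that both coordinates other than $j$ pass the majority test.

In Case III, $R_i=0$ for $i\notin I_k$. If $j\notin I_k$, the first count in the test is $2$ and the second is at most $1$. If $j\in I_k$, the second count is $0$. The first is then positive: by (9) when $S(t)>\frac34$, and because $\sum_{i\in I_k}Y_i\le-\frac14+2m\eta_1\le-4\theta$ otherwise.

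(d) We have $Y_j(t)\le-\frac23+2m\eta_1$, so $Y(t)\in F_j$, and (8) gives $z\mathrm e^{-t}\le-\frac12$. It follows that $\bar S$ is increasing, so $S\le\frac13+C\eta_2\le\frac25$ on $[0,t]$. The same estimate on $Y_j$ then shows that $Y\in F_j$ on $[0,t]$. The definition of $v^k$ identifies $U$. ∎

The next estimate is where the three orders arise.

**Lemma 5.** *Under the control (7), uniformly in $y\in Q^k$ and $1/\varepsilon\le t\le1/\Lambda$,*
$$\mathbb P_y(Y(t)\notin Q^k)\le C\Lambda t+o(1).$$

*Proof.* We run the process under $v^k$ and show that, outside an event of the stated probability, it stays in $G^k$ and ends in $Q^k$.

*Step 1: small jumps.* Call a jump of $\varepsilon L$ *big* if its norm exceeds a constant $\zeta$, and let $\varepsilon L^\circ$ be the process with these jumps removed. Apply the exponential martingale inequality to each coordinate, with parameter $a=\zeta^{-1}\log(1/\varepsilon)$. This gives
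$$\mathbb P\Bigl(\sup_{r\le1}|\varepsilon L^\circ(r)|>5\zeta\Bigr)\le2m\exp\bigl(-5\zeta a+Ca^2\mathrm e^{a\zeta}\varepsilon^\alpha\bigr)\le C\varepsilon^5 .$$
Since $t\le\varepsilon^{-4}$, with probability $1-o(1)$ the oscillation of $\varepsilon L^\circ$ is at most $10\zeta$ on every interval $[n,n+1]$ with integer $n\le t$. Integrate by parts and sum a geometric series. For $\zeta$ small, we obtain $|\varepsilon N(\tau,r)|\le\eta_2$ whenever $(\tau,r]\subset[0,t]$ contains no big jump.

Big jumps have rate $C\varepsilon^\alpha$. So Case I follows from Lemma 4(a) and (b).

*Step 2: separation of big jumps.* In Cases II and III, discard the following events.

- A big jump occurs before time $1/\varepsilon$. This has probability $o(1)$.
- A big jump of size $z$ occurs at a time $\tau$ with $\tau\le t<\tau+\ell(z)$. This has probability $O(\varepsilon^\alpha)$.
- A big jump of size $z$ in $[0,t]$ is followed by another within time $\ell(z)$. This has probability at most $Ct\varepsilon^{2\alpha}$.

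The last two bounds use $\int_\zeta^\infty\ell(z)z^{-1-\alpha}dz<\infty$. By Lemma 4 and induction, $Y$ now lies in $Q^k$ just before each big jump and at time $t$. It can leave $G^k$ only by failing the erasure test, within time $\log(2|z|)$ of a jump $ze_j$ with $z\le-\frac12$.

Fix the time $\tau\ge1/\varepsilon$, the coordinate $j$ and the size $z$ of such a jump. We claim that failure implies an event which depends only on the path before $\tau$ and on $(L_i)_{i\ne j}$, and which has probability at most
$$C\min\{1,(\varepsilon|z|)^\omega\},\qquad\omega=\alpha\ \text{ in Case II},\qquad\omega=\alpha+\tfrac18\ \text{ in Case III}.\tag{10}$$
Such an event is unaffected by inserting the jump. By the Mecke formula, the probability of any failure is then at most
$$Ct\,\varepsilon^\alpha\int_{1/2}^\infty\min\{1,(\varepsilon z)^\omega\}\frac{dz}{z^{1+\alpha}}=Ct\,\varepsilon^{2\alpha}\int_{\varepsilon/2}^\infty\min\{1,w^\omega\}\frac{dw}{w^{1+\alpha}}\le C\Lambda t .$$
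It remains to prove (10).

*Step 3: Case II.* At any time $\tau+u$ when the erasure test applies, (2) and Lemma 4(d) give, for $\eta_1$ small,
$$(-1)^{k-1}\langle w^j,Y(\tau+u)\rangle\ge\mathrm e^{-u}\Bigl(\frac\varrho2-C\varepsilon\max_{i\ne j}\Bigl|\int_0^u\mathrm e^r\,dL_i(\tau+r)\Bigr|\Bigr).$$
We may assume $\varepsilon|z|\le\varrho/8$, since otherwise (10) is trivial. As $\mathrm e^u\le2|z|$, failure requires one of these integrals to exceed $c/\varepsilon$ in absolute value by time $\log(2|z|)$. They are symmetric stable processes with terminal scale $O(|z|)$. Lévy's maximal inequality gives (10).

*Step 4: Case III.* Consider $u\in[n,n+1]$ for an integer $0\le n\le\log(2|z|)$, and put $q=\mathrm e^{-n}/\varepsilon$. We show that failure in this window has probability at most $Cq^{-\alpha-1/8}$. Summation over $n$ then gives (10). We may assume that $q$ is large.

For $i\in I_{\bar k}$ we have $Y_i(r)=\mathrm e^{-r}y_i+\varepsilon N_i(r)$. Hence $1\vee|Y_i|/\varepsilon\le1+|N_i|$ after time $1/\varepsilon$. Set
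$$\Pi=\prod_{i\in I_{\bar k}\setminus\{j\}}\Bigl(1+\sup_{u\in[n,n+1]}|N_i(\tau+u)|\Bigr).$$
The factors are independent, so $\mathbb E\,\Pi^{9\alpha/10}\le C$.

For $i\in I_k\setminus\{j\}$ define
$$\Xi_i(u)=qY_i(\tau-)+\int_0^u\mathrm e^{r-n}\,dL_i(\tau+r).$$
By (2), $Y_i(\tau+u)/\varepsilon\ge\mathrm e^{n-u}\Xi_i(u)$. By Lemma 4(d), equality holds if $j\in I_k$ and the test applies.

Condition on $\Pi$ and on the path before $\tau$, on the event $Y(\tau-)\in Q^k$, where $Y_i(\tau-)\ge\varrho/4$. The $\Xi_i$ are then independent, and the conditional probabilities satisfy
$$\mathbb P\Bigl(\inf_{u\le n+1}\Xi_i(u)<\varrho q/8\Bigr)\le Cq^{-\alpha},\qquad\mathbb P\Bigl(\inf_{u\le n+1}|\Xi_i(u)|<q^{5/6}\Bigr)\le Cq^{-\alpha-1/6}.\tag{11}$$
Indeed, the scale of $\Xi_i(n+1)$ lies between two positive constants, so the first bound is Lévy's inequality. For the second, once $|\Xi_i|<q^{5/6}$, the strong Markov property gives $|\Xi_i(n+1)|\le2q^{5/6}$ with probability at least $c$. On that interval the density of $\Xi_i(n+1)$ is at most $Cq^{-1-\alpha}$.

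Suppose $j\in I_k$. Then $W^{\bar k}_j\le\Pi$, and $W^k_j\ge cq^{5/4}$ outside the second event in (11). By Markov's inequality, failure has probability at most $Cq^{-\alpha-1/6}+Cq^{-9\alpha/8}$.

Suppose $j\notin I_k$. Then $W^{\bar k}_j\le\Pi^{3/2}$. If exactly $d$ of the two indices in $I_k$ avoid the first event in (11), then $W^k_j\ge cq^d$. So failure has probability at most
$$C\sum_{d=0}^2q^{-(2-d)\alpha}\,q^{-3d\alpha/5}\le Cq^{-6\alpha/5}.$$
Since $\alpha>1$, both bounds are at most $Cq^{-\alpha-1/8}$. ∎

For a nonreversible process, long holding times do not by themselves bound the asymptotic rate. We also need to know that the process soon enters one of the two wells and mixes inside it. Put $t_1=1/\varepsilon$ and $\pi^k=P_{t_1}(y^k,\cdot)$.

**Lemma 6.** *Under the control (7):*

*(a) For each $K$, $\ \inf_{|y|\le K}P_{t_1}(y,Q^1\cup Q^2)\to1$.*

*(b) $\sup_{y\in Q^k}\|P_{t_1}(y,\cdot)-\pi^k\|_{\rm TV}\to0$.*

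*Proof.* (a) Each assertion below holds with probability $1-o(1)$. Since $\alpha>1$, we have $\sup_{t\le t_1}|\varepsilon L(t)|=o(1)$. By (3), $S=s^*+o(1)$ uniformly on $[t_1/4,t_1]$. On this interval, therefore, $U=a^k$ whenever $Y_k-Y_{\bar k}\ge\varepsilon$.

Let $A=\log(1/\varepsilon)$, and let $\sigma$ be the first time after $t_1/4$ at which $|Y_1-Y_2|\ge A\varepsilon$. Any jump of $L_1-L_2$ larger than $2A$ forces this, and such jumps have rate $cA^{-\alpha}$. Hence $\sigma\le t_1/2$. Choose $k$ so that $D=Y_k-Y_{\bar k}$ is positive at time $\sigma$.

By the strong Markov property and the law of large numbers, the increment of $L_1-L_2$ over $[\sigma,\sigma+u]$ is at most $A/8+u$ in absolute value for all $u\ge0$. Up to and including the first time that $D$ leaves $[\varepsilon,\infty)$, and for $\sigma+u\le t_1$, formula (2) gives
$$D(\sigma+u)\ge\mathrm e^{-u}A\varepsilon+(1-\mathrm e^{-u})\frac\varrho3-\min\{\varepsilon(A/4+2u),\ o(1)\}.$$
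Considering $u\le1$ and $u>1$ separately, we see that the right side is at least $2\varepsilon$. So $D$ does not leave $[\varepsilon,\infty)$ by time $t_1$. Thus $U=a^k$ on $[t_1/2,t_1]$, and (2) gives $Y(t_1)=y^k+o(1)$.

(b) By Lemma 4(b), with probability $1-o(1)$ the process $Y-y^k$ agrees on $[0,t_1]$ with the solution of
$$dZ=-BZ\,dt+\varepsilon\,dL,\qquad B=I-(1-\gamma)a^k\mathbf 1^{\mathsf T}.$$
The eigenvalues of $B$ are $1$ and $\gamma$. Hence the laws of $Z(t_1)/\varepsilon$ for different starting points in $Q^k$ are translates of each other by $o(1)$. They have the law of $\int_0^1\mathrm e^{-Br}dL(r)$ as a convolution factor. This fixed law has a density, because its characteristic function is bounded by $\exp(-c|\cdot|^\alpha)$. Continuity of translation in $L^1$ proves (b). ∎

**Theorem 3.** *Assume (A1), (A2) and (H). For all sufficiently large $|\beta|$ there are a control $v\in\widetilde{\mathfrak U}_{\rm sm}$ and points $x^1,x^2$ with $|x^k|\le C|\beta|$ such that*
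$$\|P^v_t(x^1,\cdot)-P^v_t(x^2,\cdot)\|_{\rm TV}\ge\tfrac12\,\mathrm e^{-C\Lambda t}\qquad\forall\,t\ge0.$$
*Consequently $c\Lambda\le\lambda_*(\beta)\le C\Lambda$.*

*Proof.* Take the control (7), and let $x^k$ correspond to $y^k$. Put $T=\eta_0/\Lambda$, with a small constant $\eta_0$ to be chosen. Note that $\Lambda t_1\to0$. Define
$$h(y)=P_{t_1}(y,Q^1),\qquad\mathcal E(y,\cdot)=P_T(y,\cdot)-h(y)\pi^1-(1-h(y))\pi^2 .$$
By Lemma 5 with $t=t_1$,
$$h(y^1)-h(y^2)\ge\tfrac34,\qquad\pi^1(h)-\pi^2(h)\ge\tfrac34.\tag{12}$$
Apply Lemma 6(a), Lemma 5 and Lemma 6(b) on consecutive intervals of lengths $t_1$, $T-2t_1$ and $t_1$. For each $K$ this gives
$$\sup_{|y|\le K}\|\mathcal E(y,\cdot)\|_{\rm TV}\le C\eta_0+o(1),$$
with $C$ independent of $K$.

Let $W(y)=(1+|y|)^{1/2}$. By Lemma 1 there is a constant $C_3$ bounding both $\|\pi^1-\pi^2\|_W$ and $W(y^1)+W(y^2)$. Lemma 1 and the Cauchy–Schwarz inequality also give
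$$\|\mathcal E(y,\cdot)\|_W\le C\min\bigl\{\|\mathcal E(y,\cdot)\|_{\rm TV}^{1/2}\,W(y),\ \ 1+\mathrm e^{-c_0T/2}W(y)\bigr\}.$$
Use the first bound for $|y|\le K$ and the second for $|y|>K$. Choosing $K$ large, then $\eta_0$ small, and then $\varepsilon$ small, we obtain
$$\|\mathcal E(y,\cdot)\|_W\le\chi W(y)\quad\text{for all }y,\qquad\chi=\frac1{8(C_3+1)}.\tag{13}$$

Let $\nu_n=P_{nT}(y^1,\cdot)-P_{nT}(y^2,\cdot)$. These measures have total mass zero, so for $n\ge1$
$$\nu_n=b_n(\pi^1-\pi^2)+\nu_n',\qquad b_n=\nu_{n-1}(h),\qquad\nu_n'=\nu_{n-1}\mathcal E.$$
By (12) and (13), $b_1\ge\frac34$ and $\|\nu_1'\|_W\le\frac18\le b_1/4$. If $\|\nu_n'\|_W\le b_n/4$, then
$$b_{n+1}\ge\tfrac34b_n-\tfrac14b_n=\tfrac12b_n,\qquad\|\nu'_{n+1}\|_W\le\chi\bigl(C_3+\tfrac14\bigr)b_n\le\tfrac14b_{n+1}.$$
By induction, $\|\nu_n\|_{\rm TV}\ge2\nu_n(h)=2b_{n+1}\ge2^{-n}$ for all $n\ge0$.

The distance between the two laws is nonincreasing in time, so at time $t$ it is at least $2^{-1-t/T}$. This is the first assertion. The triangle inequality then gives $\lambda_*(\beta)\le C\Lambda$, and Theorem 2 gives the reverse bound. ∎

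**Remark 1.** Theorem 3 of [2] gives a drift inequality $\mathscr A^uV_p\le\tilde\kappa_0-\tilde\kappa_1V_p$, where $V_p(x)\asymp1+|x|^p$, and states convergence at every exponential rate below $\tilde\kappa_1$. The parameter $\beta$ enters $\mathscr A^uV_p$ only through a term of order $|\beta|V_{p-1}$. So $\tilde\kappa_1$ can be chosen independently of $\beta$ by enlarging $\tilde\kappa_0$. Theorem 3 above shows that the statement about rates fails for such a choice. Under (H), it can hold only after $\tilde\kappa_1$ is reduced to $O(\Lambda)$. Exponential ergodicity itself is unaffected.

**Remark 2.** The slowdown is caused by feedback. Under (H) and a constant control, two solutions driven by the same noise satisfy $|S(t)-S'(t)|\le\mathrm e^{-\gamma t}|S(0)-S'(0)|$. By (2), they approach each other at the rate $\gamma$, whatever the value of $\beta$.

## 5 Concluding remarks

For anisotropic noise and $m\ge4$, the order $|\beta|^{-2\alpha}$ is the best exponential rate that can be guaranteed, as $\beta\to-\infty$, for all controls in $\widetilde{\mathfrak U}_{\rm sm}$ and every fixed choice of positive service and abandonment rates. By Theorem 1, it can be attained only if the two smallest service rates coincide.

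We have determined the exact order under (H) only. It remains open whether the exponent $\alpha(1+\mu_1/\mu_2)$ is sharp when $\mu_1<\mu_2$ and there are sufficiently many classes, and what the order is for identical rates with $\gamma>\mu$. Our results concern the limiting SDE, and we have not studied the corresponding question for the $n$-server queue.
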